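# Sharp exact penalty threshold for the zero-norm regularized DC loss model of Gaussian one-bit compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liang and Pan recover a sparse signal from $m$ noisy signs by minimizing a smooth DC loss plus $\lambda\|x\|_0$ on the unit sphere. They prove that a family of surrogates, including SCAD and MCP, is equivalent to this model once a penalty parameter $\rho$ exceeds a threshold, which for Gaussian data is at least of order $m/\lambda$. We determine how far this threshold can be lowered. Assume standard Gaussian measurements with fixed nonzero noise, $\Lambda:=\log(n/m)\to\infty$, $\Lambda\log m=o(m)$ and sparsity $o(m/\Lambda)$. For $\lambda$ proportional to $\Lambda$, the least valid threshold has order $\sqrt{m/\lambda}$. On this scale the optimal value of every surrogate in the family converges, after normalization, to the value of a scalar stochastic control problem, which also locates the global minimizers. Equivalence can be harmful. For fixed $\lambda$ and $\rho$, the global minimizers of the SCAD and MCP surrogates are consistent, while those of the zero-norm model stay at an explicit positive angle from the signal.

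## 1 Introduction

One-bit compressive sensing [4] asks for a sparse unit vector $x^\star\in\mathbb R^n$ given only the signs of $m$ linear measurements, some of which are wrong. The usual observation model is

$$b=\zeta\circ{\rm sgn}(\Phi x^\star+\varepsilon),\tag{1}$$

where $\Phi\in\mathbb R^{m\times n}$, $\varepsilon$ is additive noise, and $\zeta\in\{-1,1\}^m$ records the sign flips. With $A:={\rm Diag}(b)\Phi$ and $\mathcal S$ the unit sphere, Chen, Liang and Pan [6] proposed the model

$$\min_{x\in\mathcal S}F(x):=f(x)+\lambda\|x\|_0,\qquad f(x):=\sum_{i=1}^m\vartheta((Ax)_i).\tag{2}$$

Their smooth difference-of-convex (DC) loss $\vartheta$ has parameters $0<2\gamma<\sigma\le1$. It vanishes on $[0,\infty)$, and

$$\vartheta(-t)=\int_0^t\min\Big\{\frac u\gamma,\ 1,\ \frac{(\sigma+\gamma-u)_+}{2\gamma}\Big\}\,du\qquad(t\ge0).$$

They also derived the surrogates

$$\min_{x\in\mathcal S}G_\rho(x):=f(x)+\lambda\sum_{j=1}^np(\rho|x_j|),\qquad p(u):=\min_{0\le t\le1}\{\phi(t)+u(1-t)\}.\tag{3}$$

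Here $\phi$ is convex and finite near $[0,1]$, with $\min_{[0,1]}\phi=0$ and $\phi(1)=1$. SCAD and MCP are two members of this family.

By [6, Proposition 3.1], problems (2) and (3) have the same optimal value and solutions for $\rho>\overline\rho$. The number $\overline\rho$ is at least $1/\lambda$ times the Lipschitz constant of $f$ on $\mathcal S$. For Gaussian data it is therefore at least of order $m/\lambda$, and of order $m\sqrt n/\lambda$ with the error bound constant used in [6]. The experiments there take $\rho=10$, and in most of them the SCAD surrogate is more accurate than (2). We ask how small $\rho$ can be without losing equivalence, and what the surrogate estimates below that value.

### 1.1 Review on the related works

The exact penalty argument of [6] follows [13]. For least squares without the sphere constraint, Soubies, Blanc-Féraud and Aubert [19] obtain exactness by making the penalty concave enough along each coordinate. Theorem 4.1 adapts their idea to the sphere. On the algorithmic side, sharp KL exponents for piecewise linear-quadratic functions on the sphere were recently found in [7].

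The statistical error of (2) and (3) is left open in [6]. Error bounds are known for other one-bit estimators, such as convex programs [18, 11] and binary iterative hard thresholding [14]. Nonconvex M-estimators are studied through message passing in [12]. Closest to Section 5 is the theorem of Stojanovic, Donhauser and Yang [20] that the maximum $\ell_1$-margin classifier fits noisy signs and is still consistent. In the opposite direction, sparse interpolation can be harmful in regression [5], and under-regularized minimum description length rules are inconsistent in the worst case [22]. These works do not locate the transition between a concave surrogate and the zero-norm.

The laws of one-dimensional projections of Gaussian data are studied in [2, 15], and stochastic control describes the projections reached by a class of efficient algorithms in [16]. Our proofs use four known ideas:

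- the Boué–Dupuis formula [3] with Föllmer's drift [9];
- successive selection of columns [21, 10];
- Maurey's random rounding [17];
- level-by-level first moment bounds, as in the generalized random energy model [8, 1].

The main new step is Lemma 3.1. It orders the coordinates by magnitude and gives each its own temperature, read off from the penalty. Concavity of $p$ makes these temperatures monotone, and the resulting lower bound then matches the greedy construction.

### 1.2 Main contributions

Put $\Lambda:=\log(n/m)$ and $\ell:=\sqrt{m/(2\Lambda)}$. The following results hold under Assumption 2.1: Gaussian measurements, fixed nonzero noise, $\Lambda\to\infty$, $\Lambda\log m=o(m)$ and $\|x^\star\|_0=o(m/\Lambda)$.

**(i)** For $\lambda=\Lambda/\beta$ and $\rho=\varrho\ell$ with $\beta,\varrho$ fixed, we find the limit of the normalized optimal value of (3) for every $\phi$. The correlation of its global minimizers with $x^\star$ approaches the solution set of the limit problem (Theorem 3.1).

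**(ii)** For such $\lambda$, the exact penalty threshold has order $\sqrt{m/\lambda}$. There is a constant $\varrho_*\in(0,\infty)$ such that the two optimal values differ by order $m$ if $\varrho<\varrho_*$, and by $o(m)$ if $\varrho>\varrho_*$. For SCAD and MCP, with additive noise and small $\beta$, we identify $\varrho_*$ explicitly (Theorem 4.2).

**(iii)** The SCAD and MCP surrogates are consistent whenever $\lambda=O(\Lambda)$ and $\rho=o(\ell)$. The model (2) is inconsistent when $\beta$ is a large constant or $\lambda=o(\Lambda)$. If $\lambda=o(\Lambda)$ and there are no sign flips, the angle between its minimizers and $x^\star$ tends to $\arctan\varpi$, where $\varpi$ is the noise level (Theorems 5.1 and 5.2).

All statements concern global minimizers. We make no claim about the stationary points computed by the algorithms of [6].

## 2 Notation and preliminaries

We write $A_j$ for the $j$th column of $A$, $e^j$ for the $j$th unit vector, $\mathbf 1$ for the vector of ones, and $z_\pm:=\max(\pm z,0)$. The variables $\xi,\xi_1,\xi_2,\dots$ are independent standard normals, with distribution function $\mathsf N$. The abbreviation w.h.p. means with probability tending to one. The next assumption is in force everywhere except in Theorem 4.1.

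**Assumption 2.1.** The entries of $\Phi$ are i.i.d. $N(0,1)$, $\varepsilon\sim N(0,\varpi^2I)$, and the $\zeta_i$ are i.i.d. with $\mathbb P(\zeta_i=-1)=r<1/2$. These objects are independent. The quantities $r,\varpi,\sigma,\gamma,\phi$ are fixed, and $(r,\varpi)\ne(0,0)$. The unit vector $x^\star$ is deterministic, with support $T$ of size $s$. As $m\to\infty$,

$$\Lambda\to\infty,\qquad \Lambda\log m=o(m),\qquad s\Lambda=o(m).$$

The entries $U_i$ of $Ax^\star$ are i.i.d. copies of a variable $U$ with $\mathbb EU^2=1$. We take $U$ independent of $\xi,\xi_1,\dots$. The sign $b_i$ depends on $\Phi$ only through $(\Phi x^\star)_i$, which has two consequences:

- the columns $A_j$ with $j\notin T$ are i.i.d. $N(0,I_m)$ and independent of $A_T$;
- for fixed $y$ with $\langle y,x^\star\rangle=c$, the entries of $Ay$ are i.i.d. copies of $cU+\sqrt{\|y\|^2-c^2}\,\xi$.

Since $\|A_j\|=\|\Phi_j\|$ and $\log n=o(m)$, we also have $\max_j\|A_j\|\le1.2\sqrt m$ w.h.p.

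### 2.1 The loss and the penalties

The loss is nonincreasing and $1$-Lipschitz, with values in $[0,1]$, and $\vartheta(z)\le z^2/(2\gamma)$. On the negative axis $\vartheta$ is positive and $|\vartheta'(z)|/|z|$ is nonincreasing in $|z|$. Hence

$$|\vartheta'(tz)|\ge t|\vartheta'(z)|\quad\text{and}\quad t^2\vartheta(z)\le\vartheta(tz)\le\vartheta(z)\qquad(0\le t\le1).\tag{4}$$

**Lemma 2.1.** *For $c\in[-1,1]$ let $U_c:=cU+\sqrt{1-c^2}\,\xi$ and $R(c):=\mathbb E\vartheta(U_c)$. On $(-\infty,0)$ the density of $U_c$ is at least that of $U$, which is positive. Moreover, there is $c_1>0$ such that for all $c\in[-1,1]$,*

$$R(c)-R(1)\ge c_1(1-c)\big(\varpi+\sqrt{1-c}\big).$$

**Proof:** Put $\omega:=c/\sqrt{1+\varpi^2}$ and $\varsigma:=\sqrt{1-\omega^2}$. Take $x\in\mathcal S$ with $\langle x,x^\star\rangle=c$. Given $(\Phi x)_1=z$, the event $b_1=1$ has probability $r+(1-2r)\mathsf N(z\omega/\varsigma)$, read as a limit if $\varsigma=0$. The density of $U_c$ is $2\mathsf N'(z)$ times this expression, which gives the first claim.

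Differentiating and integrating by parts, we get for $|c|<1$

$$-R'(c)=\frac{(1-2r)\sqrt{2/\pi}}{\sqrt{1+\varpi^2}}\ \mathbb E|\vartheta'(\varsigma\xi)|.$$

By (4), this is at least a positive constant times $\varsigma$. Since $\varsigma\ge\max\{\varpi/\sqrt{1+\varpi^2},\sqrt{1-c^2}\}$, integration over $[c,1]$ completes the proof. $\Box$

The function $p$ is concave and nondecreasing, with $p(0)=0$ and $p=1$ on $[u_1,\infty)$, where $u_1:=\phi'_-(1)$. With $p_0:=p'_+(0)\in(0,1]$, we have

$$\min\{u/u_1,1\}\le p(u)\le\min\{p_0u,1\}.\tag{5}$$

Some results use the following condition. It holds for SCAD and MCP, because their $p$ is linear or quadratic near $0$.

**(Q)** There is $\kappa>0$ such that $p(u)\ge p_0u-2\kappa u^2$ for all $u\ge0$.

For $\beta\in(0,\infty)$, $\varrho\in(0,\infty]$ and $x\in\mathbb R^n$, define

$$\overline G_{\beta,\varrho}(x):=\frac\beta mf(x)+\frac1{2\ell^2}\sum_{j=1}^np(\varrho\ell|x_j|).$$

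When $\lambda=\Lambda/\beta$ and $\rho=\varrho\ell$, this equals $(\beta/m)G_\rho(x)$. For $\varrho=\infty$ the sum means $\|x\|_0$, and $G_\infty:=F$.

Next define

$$h(B):=\tfrac12B^2p(\varrho/B)\quad(B>0),\qquad h(0):=0.$$

Thus $h(B)=B^2/2$ if $\varrho=\infty$. For finite $\varrho$, (3) gives

$$h(\sqrt{2v})=\min_{0\le t\le1}\big\{v\phi(t)+\varrho(1-t)\sqrt{v/2}\big\}.$$

In both cases $v\mapsto h(\sqrt{2v})$ is concave, unbounded and at most $v$. Let $q(B)$ be its right derivative at $v=B^2/2$. Then $q$ is nonincreasing, $0<q\le1$, and

$$h(B')\le h(B)+\tfrac12q(B)(B'^2-B^2)\qquad(B>0,\ B'\ge0).\tag{6}$$

### 2.2 Controls

A *control of duration $\tau$* is a finite list $(\Delta_j,d_j)_{j=1}^L$. The $\Delta_j$ are positive with sum $\tau$, and $d_j$ is a square-integrable function of $(U,\xi_1,\dots,\xi_{j-1})$. Its *endpoint* from $Z_0$ is

$$Z:=Z_0+\sum_{j=1}^L\big(\sqrt{\Delta_j}\,\xi_j+\Delta_jd_j\big).$$

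Controls can be concatenated, so $Z_0$ and the $d_j$ may also depend on the noise of earlier steps. For a bounded Lipschitz function $V$ and $q,\tau>0$, let

$$\mathcal T_{q,\tau}V(z):=-q\log\mathbb E\exp\big(-V(z+\sqrt\tau\,\xi)/q\big).$$

This function obeys the same bounds and Lipschitz constant as $V$. The next lemma is a discrete form of the formula in [3].

**Lemma 2.2.** *The infimum of $\mathbb EV(Z)+\frac q2\sum_j\Delta_j\|d_j\|_{L^2}^2$ over controls of duration $\tau$ equals $\mathbb E\,\mathcal T_{q,\tau}V(Z_0)$.*

**Proof:** The relative entropy of $N(\sqrt\Delta d,1)$ with respect to $N(0,1)$ is $\Delta d^2/2$. The Gibbs variational inequality therefore gives

$$\mathbb EV(z+\sqrt\Delta\xi+\Delta d)+\tfrac q2\Delta d^2\ge\mathcal T_{q,\Delta}V(z).$$

Backward induction with $\mathcal T_{q,\Delta}\mathcal T_{q,\Delta'}=\mathcal T_{q,\Delta+\Delta'}$ proves the lower bound.

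For the upper bound, uniform approximation lets us assume that all derivatives of $V$ are bounded. Then $W(t,z):=\mathcal T_{q,t}V(z)$ has bounded partial derivatives, and $W_t=\frac12W_{zz}-\frac1{2q}W_z^2$. Take $L$ steps of length $\Delta=\tau/L$. Let $Z_j$ be the position after $j$ steps, put $t_j:=\tau-j\Delta$, and choose $d_j:=-W_z(t_{j-1},Z_{j-1})/q$. Taylor's formula gives

$$\mathbb EW(t_j,Z_j)=\mathbb EW(t_{j-1},Z_{j-1})-\tfrac q2\Delta\|d_j\|_{L^2}^2+O(\Delta^{3/2}).$$

Sum over $j$ and let $L\to\infty$. $\Box$

### 2.3 Selection of columns

Fix $m-s$ disjoint *groups* of $\lfloor n/m\rfloor$ indices outside $T$. Each construction below uses only $o(m)$ of them. Let $\mu$ be the expected maximum of $\lfloor n/m\rfloor$ independent standard normals, so that $\mu\sim\sqrt{2\Lambda}$ and $\mu\ell\sim\sqrt m$.

**Lemma 2.3.** *Let $\mathcal F$ be a $\sigma$-field independent of the columns in $k$ given groups, and let $g\in\mathbb R^m$ be an $\mathcal F$-measurable unit vector. In each of these groups select the index $j$ that maximizes $\langle A_j,g\rangle$. Let $v$ equal $k^{-1/2}$ on the selected indices and $0$ elsewhere. Then, on an extended probability space,*

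$$Av=\boldsymbol\xi+Dg,$$

*where $\boldsymbol\xi\sim N(0,I_m)$ is independent of $\mathcal F$, $\mathbb ED=\sqrt k\,\mu$ and ${\rm Var}\,D\le2$.*

**Proof:** Condition on $\mathcal F$. The projections of the columns onto $g^\perp$ are independent of the selection, so $(I-gg^{\mathbb T})Av\sim N(0,I-gg^{\mathbb T})$. Add $\chi g$ to this vector to obtain $\boldsymbol\xi$, where $\chi$ is a new standard normal. Then $D=\langle Av,g\rangle-\chi$. The first term is $k^{-1/2}$ times a sum of $k$ independent maxima. Each maximum has variance at most $1$ by the Gaussian Poincaré inequality. $\Box$

## 3 The limit of the surrogates (3)

Fix $\beta\in(0,\infty)$ and $\varrho\in(0,\infty]$, and write $\overline G:=\overline G_{\beta,\varrho}$. For $c\in(-1,1)$ define

$$\mathcal P(c):=\inf\Big\{\beta\,\mathbb E\vartheta(Z)+\sum_j\Delta_j\,h\big(\|d_j\|_{L^2}\big)\Big\},\tag{7}$$

where the infimum is over controls of duration $1-c^2$, and $Z$ is the endpoint from $cU$. We call the expression in braces the *cost* of the control. The zero control shows that $\mathcal P\le\beta$.

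Let $\mathcal P^*:=\inf\mathcal P$, and let $\mathcal C\subseteq[-1,1]$ be the set of limit points of minimizing sequences of $\mathcal P$. For $\varrho=\infty$, Lemma 2.2 shows that $\mathcal P$ coincides with

$$\mathcal E_\beta(c):=-\mathbb E_U\log\mathbb E_\xi\exp\big(-\beta\vartheta(cU+\sqrt{1-c^2}\,\xi)\big).\tag{8}$$

This function is continuous and positive on $[-1,1]$, and $\mathcal E_\beta(1)=\beta R(1)$.

### 3.1 Upper bound

**Proposition 3.1.** *Fix $c\in(-1,1)$ and a control of duration $1-c^2$, with endpoint $Z$ from $cU$. Using $O(\ell^2)$ groups, one can construct $x\in\mathcal S$ and a vector $z$ of i.i.d. copies of $Z$ such that*

$$\langle x,x^\star\rangle=c,\qquad\|Ax-z\|=o_P(\sqrt m),\qquad\frac1{2\ell^2}\sum_ip(\varrho\ell|x_i|)\to\sum_j\Delta_jh(\|d_j\|_{L^2}).$$

*In particular, $\overline G(x)$ converges in probability to the cost of the control.*

**Proof:** Put $B_j:=\|d_j\|_{L^2}$ and $k_j:=\lfloor\Delta_jB_j^2\ell^2\rfloor+1$. Suppose that $\boldsymbol\xi^1,\dots,\boldsymbol\xi^{j-1}$ have been constructed. Let $\mathbf d^j\in\mathbb R^m$ have entries $d_j(U_i,\boldsymbol\xi^1_i,\dots,\boldsymbol\xi^{j-1}_i)$, and let $g^j$ be a unit vector with $\mathbf d^j=\|\mathbf d^j\|g^j$. Lemma 2.3, applied to $k_j$ unused groups, gives $v^j$ with $Av^j=\boldsymbol\xi^j+D_jg^j$. Define

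$$x:=cx^\star+\sum_j\sqrt{\Delta_j}\,v^j,\qquad z:=cAx^\star+\sum_j\big(\sqrt{\Delta_j}\,\boldsymbol\xi^j+\Delta_j\mathbf d^j\big).$$

The supports of $x^\star,v^1,\dots,v^L$ are disjoint, so $x\in\mathcal S$ and $\langle x,x^\star\rangle=c$.

Chebyshev's inequality and the law of large numbers show that both $\sqrt{\Delta_j}D_j$ and $\Delta_j\|\mathbf d^j\|$ equal $\Delta_jB_j\sqrt m+o_P(\sqrt m)$. Hence $\|Ax-z\|=o_P(\sqrt m)$.

The $j$th block contributes $\frac{k_j}{2\ell^2}p(\varrho\ell\sqrt{\Delta_j/k_j})\to\Delta_jh(B_j)$ to the penalty. The coordinates in $T$ contribute at most $s/(2\ell^2)\to0$. The last claim follows because $\vartheta$ is Lipschitz. $\Box$

### 3.2 Lower bound

We first treat vectors on a lattice.

**Lemma 3.1.** *Fix $\delta\in(0,1)$ and $C_1>0$, and put $\eta:=\delta^4/\ell$. W.h.p., every $x\in\eta\mathbb Z^n$ with $\|x\|<1$ and $\|x\|_1\le C_1\ell$ satisfies*

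$$\overline G(x)\ge\mathcal P(\langle x,x^\star\rangle)-3\delta-\beta\sqrt{1-\|x\|^2}.$$

**Proof:** *Step 1: one temperature for each coordinate.* Fix such an $x$. Let $y$ be its restriction to $T$, extended by zero, and put $c:=\langle x,x^\star\rangle$. List its nonzero coordinates outside $T$ as $j_1,\dots,j_k$, in order of nonincreasing magnitude $w_t:=|x_{j_t}|$, with ties broken by index. Call $(w_1,\dots,w_k)$ the *profile* of $x$.

Put $B_t:=1/(\ell w_t)$ and $q_t:=q(B_t)$. Then $1\ge q_1\ge\dots\ge q_k>0$, and

$$w_t^2h(B_t)=\frac{p(\varrho\ell w_t)}{2\ell^2},\qquad \frac{w_t^2B_t^2}2=\frac\Lambda m.\tag{9}$$

Define $V_k:=\beta\vartheta$ and $V_{t-1}:=\mathcal T_{q_t,w_t^2}V_t$. These functions take values in $[0,\beta]$ and depend only on the profile. Let $z^0:=Ay$ and $z^t:=z^{t-1}+x_{j_t}A_{j_t}$, and put

$$X_t:=\sum_{i=1}^m\big[V_{t-1}(z^{t-1}_i)-V_t(z_i^t)\big],\qquad S_t:=\sum_{u\le t}\Big(\frac{X_u}{q_u}-\Lambda\Big).$$

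The column $A_{j_t}$ is standard normal and independent of $z^0,\dots,z^{t-1}$. By the definition of $V_{t-1}$, the conditional expectation of $\exp(X_t/q_t)$ given these vectors is $1$. Markov's inequality yields

$$\mathbb P(S_t>\delta m)\le\exp(-\Lambda t-\delta m).\tag{10}$$

*Step 2: a union bound over prefixes.* Put $N:=\lceil C_1\ell^2/\delta^4\rceil=o(m)$, so that $k\le\|x\|_1/\eta\le N$. The variable $S_t$ depends on $x$ only through three objects:

- the profile, for which there are at most $2^N$ choices;
- the vector $y$, with at most $2^{N+2s}$ choices;
- the prefix $\sum_{u\le t}x_{j_u}e^{j_u}$, with at most $\binom nt8^N$ choices.

For $t\le N\le m$ we have

$$\binom nt\exp(-\Lambda t)\le\frac{m^t}{t!}\le\Big(\frac{3m}N\Big)^N=\exp(o(m)).$$

By (10), w.h.p. $S_t\le\delta m$ for all $x$ and all $t$. Hoeffding's inequality and a union bound over $y$ and the profile also give, w.h.p. for all $x$,

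$$\frac1m\sum_iV_0(z_i^0)\ge\mathbb EV_0(Y)-\delta,\qquad Y:=cU+\sqrt{\|y\|^2-c^2}\,\xi.$$

Work on these two events. With $q_{k+1}:=0$, summation by parts and the monotonicity of $q_t$ give

$$\sum_t(X_t-\Lambda q_t)=\sum_t(q_t-q_{t+1})S_t\le\delta m.$$

Since $\beta f(x)=\sum_iV_0(z_i^0)-\sum_tX_t$, it follows from (9) that

$$\overline G(x)\ge\mathbb EV_0(Y)+\sum_tw_t^2\Big[h(B_t)-\frac{q_t}2B_t^2\Big]-2\delta.\tag{11}$$

*Step 3: comparison with a control.* Start from $cU$ with a step of zero drift and length $\|y\|^2-c^2$, omitted if this length is zero. The position now has the law of $Y$. For $t=1,\dots,k$ in turn, append a control of duration $w_t^2$ that attains the infimum in Lemma 2.2 for $(V_t,q_t)$ up to $\delta/k$. The endpoint $Z$ satisfies

$$\beta\mathbb E\vartheta(Z)+\sum_t\frac{q_t}2\sum_{j\in\text{block }t}\Delta_j\|d_j\|_{L^2}^2\le\mathbb EV_0(Y)+\delta.$$

Apply (6) with $B=B_t$ to each step of block $t$. Together with (11), this shows that the cost of the control is at most $\overline G(x)+3\delta$.

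The duration so far is $\|x\|^2-c^2$. A final step of zero drift and length $1-\|x\|^2$ brings it to $1-c^2$, and adds at most $\beta\sqrt{1-\|x\|^2}$ to the cost. $\Box$

**Proposition 3.2.** *Fix $\epsilon>0$. W.h.p., for every $x\in\mathcal S$ there is $c'\in(-1,1)$ with $|c'-\langle x,x^\star\rangle|\le\epsilon$ and $\overline G(x)\ge\mathcal P(c')-\epsilon$.*

**Proof:** Since $\mathcal P\le\beta$, we may assume $\overline G(x)\le\beta$. By (5), $u\le u_1p(u)+u^2/u_1$ for all $u\ge0$. Taking $u=\min(\varrho,1)\ell|v_j|$ and summing over $j$, we find a constant $C_1$ such that

$$\|v\|\le1\ \text{ and }\ \overline G(v)\le\beta+1\quad\Longrightarrow\quad\|v\|_1\le C_1\ell.\tag{12}$$

Let $\delta>0$ be small and put $x':=(1-\delta)x$. By (4), $\overline G(x')\le\overline G(x)$. Round each coordinate of $x'$, independently and without bias, to an adjacent multiple of $\eta=\delta^4/\ell$. Call the result $\widetilde x$, and let $\widetilde{\mathbb E}$ denote expectation over the rounding.

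The variance of $\widetilde x_j$ is at most $\eta|x_j|$. On the event $\max_j\|A_j\|^2\le2m$ we therefore have

$$\widetilde{\mathbb E}\|\widetilde x-x'\|^2\le C_1\delta^4,\qquad\widetilde{\mathbb E}\|A(\widetilde x-x')\|^2\le2C_1\delta^4m.$$

By Jensen's inequality, rounding does not increase the expected penalty. Since $\vartheta$ is $1$-Lipschitz, some realization satisfies

$$\overline G(\widetilde x)+4(\beta+1)\delta^{-2}\|\widetilde x-x'\|^2\le\overline G(x)+C_2\delta^2,$$

with $C_2$ independent of $x$, $m$ and $\delta$.

If $C_2\delta^2\le1$, this forces $\|\widetilde x-x'\|\le\delta/2$. Hence $\|\widetilde x\|<1$, $1-\|\widetilde x\|^2\le3\delta$ and $\|\widetilde x-x\|\le2\delta$. By (12), Lemma 3.1 applies to $\widetilde x$. Take $c':=\langle\widetilde x,x^\star\rangle$ and $\delta$ small enough. $\Box$

**Theorem 3.1.** *Let $\lambda=\Lambda/\beta$ and $\rho=\varrho\ell$, with $\beta\in(0,\infty)$ and $\varrho\in(0,\infty]$ fixed. Then, in probability,*

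$$\frac\beta m\min_{\mathcal S}G_\rho\to\mathcal P^*\qquad\text{and}\qquad\sup_{\widehat x\in\arg\min_{\mathcal S}G_\rho}{\rm dist}\big(\langle\widehat x,x^\star\rangle,\mathcal C\big)\to0.$$

**Proof:** Propositions 3.1 and 3.2 give the first limit. They also show that, for each $\epsilon>0$, w.h.p. every minimizer has its correlation within $\epsilon$ of the set $\{\mathcal P\le\mathcal P^*+2\epsilon\}$. The closures of these sets are compact and decrease to $\mathcal C$ as $\epsilon\downarrow0$. $\Box$

### 3.3 The limit problem for small $\varrho$

For small $\varrho$ it pays to keep $c$ near $1$ and correct the signs in one very short step. The next lemma makes this precise.

**Lemma 3.2.** *Let $\varrho<\infty$ and $a:=p_0\varrho/2$. Define*

$$M:=\inf_J\big\{\beta\mathbb E\vartheta(U+J)+a\|J\|_{L^2}\big\},$$

*where $J$ ranges over square-integrable functions of $U$. Then $\mathcal P^*\le M\le a$. If (Q) holds and $a\le\beta$, then with $C_0:=32\kappa/(p_0\gamma c_1)$,*

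$$\mathcal P(c)\ge M+\frac{a\gamma c_1}8(1-c)\big(\varpi+\sqrt{1-c}-C_0\varrho\big)\qquad\forall c\in(-1,1).\tag{13}$$

**Proof:** The choice $J=U_-$ gives $M\le a$. By (5), $h(B)\le aB$. Using the single step $\Delta=1-c^2$, $d=J/\Delta$ and letting $c\uparrow1$, we get $\mathcal P^*\le M$.

Under (Q) we have $h(B)\ge aB-\kappa\varrho^2$. Take any control in (7) and put $J:=\sum_j\Delta_jd_j$. Its endpoint is $U_c+J$, where the Gaussian part of $U_c$ is $\sum_j\sqrt{\Delta_j}\xi_j$. By Minkowski's inequality its cost is at least

$$\beta\mathbb E\vartheta(U_c+J)+a\|J\|_{L^2}-2\kappa\varrho^2(1-c).$$

In view of Lemma 2.1, it suffices to prove

$$\beta\mathbb E\vartheta(U_c+J)+a\|J\|_{L^2}\ge M+\frac{a\gamma}8\big(R(c)-R(1)\big).\tag{14}$$

This is clear if $\|J\|_{L^2}>2$, because $M\le a$ and $R\le1$. Otherwise,

$$a\|J\|_{L^2}=\inf_{0<\theta\le2/a}\Big\{\frac{\|J\|_{L^2}^2}{2\theta}+\frac{a^2\theta}2\Big\}.$$

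Fix $\theta\in(0,2/a]$ and let $W_\theta(z):=\min_t\{\beta\vartheta(z+t)+t^2/(2\theta)\}$. This function vanishes for $z\ge0$. For $z<0$, separate the cases $t\le|z|/2$ and $t>|z|/2$, and use (4) and $z^2\ge2\gamma\vartheta(z)$. This gives

$$W_\theta(z)\ge\min\Big\{\frac\beta4\vartheta(z),\ \frac{az^2}{16}\Big\}\ge\frac{a\gamma}8\vartheta(z).$$

Apply the density comparison of Lemma 2.1 to the nonnegative function $W_\theta-\frac{a\gamma}8\vartheta$. We obtain

$$\beta\mathbb E\vartheta(U_c+J)+\frac{\|J\|_{L^2}^2}{2\theta}\ge\mathbb EW_\theta(U_c)\ge\mathbb EW_\theta(U)+\frac{a\gamma}8\big(R(c)-R(1)\big).$$

Finally, $\mathbb EW_\theta(U)+a^2\theta/2\ge M$, as one sees by using the least minimizer $t=t(U)$ in the definition of $M$. This proves (14). $\Box$

## 4 The exact penalty threshold

Since $G_\rho$ is nondecreasing in $\rho$ and $G_\rho\le F$, the best possible threshold is

$$\rho^*:=\inf\big\{\rho>0:\ \min\nolimits_{\mathcal S}G_\rho=\min\nolimits_{\mathcal S}F\big\}.$$

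For $\rho>\rho^*$ the solution sets also agree. Indeed, a minimizer of $G_\rho$ has the same penalty for a slightly smaller $\rho$, and $p$ is strictly increasing until it reaches $1$. So $G_\rho=F$ at that point.

We begin with an upper bound that needs no randomness.

**Theorem 4.1.** *Let $A\in\mathbb R^{m\times n}$ and $\lambda>0$ be arbitrary, and put $D_A:=\max_j\|A_j\|+\gamma\sqrt m/2$. Then*

$$\rho^*\le2u_1\max\big\{2,\ D_A/\sqrt{\gamma\lambda}\big\}.$$

**Proof:** Let $\rho$ equal the right-hand side, and put $t:=2u_1/\rho\le1/2$. Define $\widetilde p(u):=1-(1-u)_+^2$ and $\widetilde G(x):=f(x)+\lambda\sum_i\widetilde p(|x_i|/t)$. By (5), $\widetilde G\le G_\rho\le F$. It suffices to show that a minimizer $x$ of $\widetilde G$ on $\mathcal S$ has no entry with $0<|x_j|<t$, since then $\widetilde G(x)=F(x)$.

Suppose it has one, say $0<x_j<t$; a negative entry is treated in the same way. Then $x$ lies on an arc

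$$x(\theta)=\cos\theta\,y+\sin\theta\,e^j,\qquad0<\theta<\arcsin t,$$

where $y\in\mathcal S$ and $y_j=0$. On this arc $\cos^2\theta\ge3/4$. For $i\ne j$, the term $\widetilde p(|y_i|\cos\theta/t)$ is concave in $\theta$. The term $\widetilde p(\sin\theta/t)$ has second derivative at most $-3/(2t^2)$.

Put $z(\theta):=Ax(\theta)$. Then $\ddot z=-z$ and $\cos\theta\,\dot z=A_j-\sin\theta\,z$. We have $\vartheta'(u)u\ge0$. Also $\vartheta''\le1/\gamma$ on $[-\gamma,0]$ and $\vartheta''\le0$ elsewhere, almost everywhere. Hence the function $f(x(\theta))$, whose derivative is Lipschitz, satisfies almost everywhere

$$\frac{d^2}{d\theta^2}f(x(\theta))\le\frac4{3\gamma}\sum_i\Big(|A_{ij}|+\frac\gamma2\Big)^2\le\frac{4D_A^2}{3\gamma}\le\frac{4\lambda}{3t^2}<\frac{3\lambda}{2t^2}.$$

Thus $\widetilde G$ is strictly concave on the open arc, so it has no minimizer there. $\Box$

For Gaussian data this order cannot be improved when $\lambda$ is proportional to $\Lambda$.

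**Theorem 4.2.** *Let $\lambda=\Lambda/\beta$ with $\beta\in(0,\infty)$ fixed. There is a constant $\varrho_*\in(0,\infty)$ with the following properties.*

*(i) For $\rho=\varrho\ell$ with $\varrho$ fixed, $(\min_{\mathcal S}F-\min_{\mathcal S}G_\rho)/m$ converges in probability. The limit is positive if $\varrho<\varrho_*$ and zero if $\varrho>\varrho_*$.*

*(ii) For every $\epsilon>0$, w.h.p.*

$$\frac{\varrho_*-\epsilon}{\sqrt{2\beta}}\sqrt{\frac m\lambda}\ \le\ \rho^*\ \le\ \frac{3u_1}{\sqrt\gamma}\sqrt{\frac m\lambda}.$$

*(iii) If (Q) holds, $\varpi>0$ and $\beta\le p_0\varpi/(2C_0)$, then*

$$\varrho_*\ell=\frac{\Gamma\sqrt{2m\Lambda}}{p_0\lambda}\qquad\text{with}\qquad\Gamma:=\sup_{J\ne0}\frac{\mathbb E[\vartheta(U)-\vartheta(U+J)]}{\|J\|_{L^2}}\in(0,1].$$

**Proof:** Write $\mathcal P^*(\varrho)$ for the limit in Theorem 3.1. It is nondecreasing in $\varrho$. Put

$$\varrho_*:=\inf\{\varrho:\ \mathcal P^*(\varrho)=\mathcal P^*(\infty)\}.$$

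By (8), $\mathcal P^*(\infty)>0$, whereas $\mathcal P^*(\varrho)\le p_0\varrho/2$ by Lemma 3.2. Hence $\varrho_*>0$.

W.h.p. $D_A\le1.5\sqrt m$, so Theorem 4.1 gives the upper bound in (ii). Since $\sqrt{m/\lambda}=\sqrt{2\beta}\,\ell$, it also gives $\varrho_*<\infty$. Part (i) now follows from Theorem 3.1, and it implies the lower bound in (ii).

For (iii), let $\varrho\le2\beta/p_0$. Then $a\le\beta$ and $C_0\varrho\le\varpi$, so Lemma 3.2 yields $\mathcal P^*(\varrho)=M$. By the definition of $\Gamma$, we have $M=\beta R(1)$ if $a\ge\beta\Gamma$, and $M<\beta R(1)$ otherwise. The value $a=\beta\Gamma$ lies in the range considered, and

$$\mathcal P^*(\varrho)\le\mathcal P^*(\infty)\le\mathcal E_\beta(1)=\beta R(1).$$

Therefore $\mathcal P^*(\infty)=\beta R(1)$ and $\varrho_*=2\beta\Gamma/p_0$. $\Box$

**Remark 4.1.** The constant $\varrho_*$ is sharp for agreement of the optimal values up to $o(m)$. For exact agreement we determine only the order of $\rho^*$.

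## 5 Estimation error on the two sides of the threshold

### 5.1 The case $\lambda$ proportional to $\Lambda$

**Theorem 5.1.** *Let $\lambda=\Lambda/\beta$ with $\beta\in(0,\infty)$ fixed.*

*(i) Suppose that (Q) holds and $\rho=\varrho\ell$ with fixed $0<\varrho\le2\beta/p_0$. Then, uniformly over the global minimizers of (3),*

$$\|\widehat x-x^\star\|\le\sqrt2\,(C_0\varrho-\varpi)_++o_P(1).$$

*In particular, they are consistent if $\varrho\le\varpi/C_0$.*

*(ii) Suppose that $\beta>\log2/R(1)$. Then there is $\epsilon_0>0$ such that w.h.p. $\|\widehat x-x^\star\|\ge\epsilon_0$ for every global minimizer of (2), and hence for every global minimizer of (3) with $\rho>\rho^*$.*

**Proof:** **(i)** Pass to the limit in (13) along a minimizing sequence, and use $\mathcal P^*\le M$. Every $c\in\mathcal C$ then satisfies $\sqrt{1-c}\le(C_0\varrho-\varpi)_+$. Now apply Theorem 3.1 and the identity $\|\widehat x-x^\star\|^2=2(1-\langle\widehat x,x^\star\rangle)$.

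**(ii)** Since $\vartheta(\xi)=0$ with probability $1/2$, we have $\mathcal E_\beta(0)\le\log2<\mathcal E_\beta(1)$. So the compact set $\mathcal C=\arg\min\mathcal E_\beta$ does not contain $1$. Apply Theorem 3.1 with $\varrho=\infty$. $\Box$

### 5.2 Fixed parameters

For fixed $\lambda$ and $\rho$ the optimal values are $o(m)$, so an error of $o(m)$ in the loss can no longer be ignored. The next lemma removes the remaining sign violations altogether.

**Lemma 5.1.** *Fix $\delta\in(0,1]$, $\nu>0$ and $K\ge1$, and put $\Theta_K:=\sum_{j\ge1}\exp(-(K+j)^2/4)$. Suppose that $x^0$ is constructed from $A_T$ and $o(m)$ groups, is supported on $T$ and those groups, and satisfies $\|(\delta\mathbf 1-Ax^0)_+\|\le\nu\sqrt m$ w.h.p. With probability at least $1-8\Theta_K-o(1)$, there is $v$ supported on the unused groups such that $A(x^0+v)\ge0$ and*

$$\frac{\|v\|_0}{2\ell^2}\le\frac{4(K+1)^2\nu^2}{\delta^2}+\Theta_K+o(1),\qquad\frac{\|v\|_1}\ell\le\nu+\sqrt{\Theta_K}+o(1).$$

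**Proof:** Let $L:=\lceil2\sqrt{\log m}\rceil$. Put $\delta_j:=2^{-j}\delta$, $K_j:=K+j$ and $\eta_j:=\delta_j/K_j$. Define

$$\theta_1:=(\nu/\eta_1)^2,\qquad\theta_j:=\exp(-K_{j-1}^2/4)\ \ (j\ge2),\qquad k_j:=\big\lceil(\sqrt{m\theta_j}+\log m)^2/\mu^2\big\rceil.$$

For $j=1,\dots,L$, let $y^{j-1}:=(\delta_{j-1}\mathbf 1-Ax^{j-1})_+$, and let $g^j\ge0$ be a unit vector with $y^{j-1}=\|y^{j-1}\|g^j$. Lemma 2.3, applied to $k_j$ unused groups, gives $v^j$ with $Av^j=\boldsymbol\xi^j+D_jg^j$. Put $x^j:=x^{j-1}+\eta_jv^j$.

Consider three events:

- $D_j\ge\sqrt{m\theta_j}$ for all $j\le L$. By Chebyshev's inequality, this fails with probability at most $2L/\log^2m$.
- $16\|(\boldsymbol\xi^j+K_j\mathbf 1)_-\|^2\le m\theta_{j+1}$ for all $j<L$. Since $\mathbb E(\xi+K_j)_-^2\le\frac12\exp(-K_j^2/2)$, Markov's inequality bounds the failure probability by $8\Theta_K$.
- $\boldsymbol\xi^L\ge-K_L\mathbf 1$. This fails with probability at most $m\exp(-L^2/2)\le1/m$.

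On these events and the event in the hypothesis, we show by induction that $\|y^{j-1}\|\le\eta_j\sqrt{m\theta_j}$. For $j=1$ this is the hypothesis. If it holds for $j$, then $\eta_jD_jg^j\ge y^{j-1}$, and therefore

$$Ax^j\ge\delta_{j-1}\mathbf 1+\eta_j\boldsymbol\xi^j=\delta_j\mathbf 1+\eta_j(\boldsymbol\xi^j+K_j\mathbf 1).$$

It follows that $y^j\le\eta_j(\boldsymbol\xi^j+K_j\mathbf 1)_-$. Since $\eta_j\le4\eta_{j+1}$, the claim holds for $j+1$. At $j=L$ the display gives $Ax^L\ge0$.

Let $v:=x^L-x^0$, so that $\|v\|_0=\sum_jk_j$ and $\|v\|_1=\sum_j\eta_j\sqrt{k_j}$. We have

$$k_j\le\frac{2(m\theta_j+\log^2m)}{\mu^2}+1,\qquad\sqrt{k_j}\le\frac{\sqrt{m\theta_j}+\log m}\mu+1.$$

The two bounds follow from $\mu\ell\sim\sqrt m$, $\sum_j\eta_j\le1$, $\sum_{j\ge2}\theta_j\le\Theta_K$ and $L=o(\ell^2)$. $\Box$

The function $t\mapsto-\mathbb E\log\mathsf N(tU)$ is strictly convex. It is coercive because $U$ takes both signs, and its slope at $0$ is $-\sqrt{2/\pi}\,\mathbb EU<0$. It therefore has a unique minimizer $t_\infty\in(0,\infty)$. Put

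$$c_\infty:=\frac{t_\infty}{\sqrt{1+t_\infty^2}}<1.$$

If $r=0$, then $\mathbb P(b_1=1\mid(\Phi x^\star)_1=z)=\mathsf N(z/\varpi)$. Gibbs' inequality then gives $t_\infty=1/\varpi$, that is, $\arccos c_\infty=\arctan\varpi$.

**Theorem 5.2.** *Let $\lambda>0$ and $\rho>0$ be deterministic, possibly depending on $m$. The following limits hold in probability, uniformly over global minimizers.*

*(i) If $\lambda=o(\Lambda)$, the minimizers of (2) satisfy $\langle\widehat x,x^\star\rangle\to c_\infty$.*

*(ii) If (Q) holds, $\lambda=O(\Lambda)$ and $\rho=o(\ell)$, the minimizers of (3) satisfy $\|\widehat x-x^\star\|\to0$.*

*In particular, for SCAD and MCP both conclusions hold for any fixed $\lambda$ and $\rho$.*

**Proof:** Write $\beta=\Lambda/\lambda$ and $\varrho=\rho/\ell$. These now depend on $m$.

**(i)** As $\beta_1\uparrow\infty$, the functions $\mathcal E_{\beta_1}$ increase to

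$$\mathcal E_\infty(c):=-\mathbb E\log\mathsf N\big(cU/\sqrt{1-c^2}\big),\qquad\mathcal E_\infty(\pm1):=\infty.$$

The unique minimizer of $\mathcal E_\infty$ is $c_\infty$. Let $E:=\mathcal E_\infty(c_\infty)$ and $\tau:=1-c_\infty^2$. Given $\epsilon>0$, choose $\delta\in(0,1]$ such that

$$-\mathbb E\log\mathsf N\big((c_\infty U-\delta)/\sqrt\tau\big)\le E+\epsilon.$$

For $H>0$ let $V(z):=H\min\{(\delta-z)_+,1\}$. Then $\mathcal T_{1,\tau}V(z)\le-\log\mathsf N((z-\delta)/\sqrt\tau)$. Lemma 2.2 gives a control of duration $\tau$ from $c_\infty U$ with

$$\mathbb EV(Z)+\tfrac12\sum_j\Delta_j\|d_j\|_{L^2}^2\le E+2\epsilon.$$

Replacing each $d_j$ by $(d_j)_+$ preserves this inequality and ensures $Z\ge U_{c_\infty}$. As $H\to\infty$, the variable $(\delta-Z)_+$ tends to $0$ in probability. It is dominated by $1+|U_{c_\infty}|$, whose law does not depend on $H$, so it tends to $0$ in $L^2$.

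Apply Proposition 3.1 with $\varrho=\infty$, then Lemma 5.1, and normalize the result. Choose first $K$ large, then $\nu$ small, then $H$ large. Since $\Theta_K\to0$, we conclude that w.h.p. some $x\in\mathcal S$ has $f(x)=0$ and $\|x\|_0/(2\ell^2)\le E+3\epsilon$.

Fix $\beta_1<\infty$. For large $m$ we have $\beta\ge\beta_1$, so every minimizer of (2) satisfies

$$\overline G_{\beta_1,\infty}(\widehat x)\le\overline G_{\beta,\infty}(\widehat x)\le E+3\epsilon.$$

By Proposition 3.2, $\langle\widehat x,x^\star\rangle$ lies within $\epsilon$ of $\{\mathcal E_{\beta_1}\le E+4\epsilon\}$. These compact sets decrease to $\{c_\infty\}$ as $\beta_1\uparrow\infty$ and $\epsilon\downarrow0$.

**(ii)** Put $\nu_0:=\|U_-\|_{L^2}$. Fix $\varrho_1\in(0,1)$, and let $a_1:=p_0\varrho_1/2$. Apply Lemma 5.1 with $x^0=x^\star$ and $\nu=\nu_0+2\delta$, where $\delta$ is small and $K$ is large. We have $\|x^\star\|_1\le\sqrt s=o(\ell)$ and $\|x^\star+v\|\ge1$. After normalization, w.h.p. some $x\in\mathcal S$ has $f(x)=0$ and $\|x\|_1\le(\nu_0+\varrho_1)\ell$. By (5),

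$$\min_{\mathcal S}\overline G_{\beta,\varrho}\le\frac{p_0\varrho}2(\nu_0+\varrho_1).\tag{15}$$

Consider the quantity $M$ of Lemma 3.2 for the parameters $(\beta_1,\varrho_1)$. As $\beta_1\to\infty$, its near-minimizers $J$ satisfy $(U+J)_-\to0$ in probability. Since $|J|\ge U_--(U+J)_-$, Fatou's lemma gives $\liminf M\ge a_1\nu_0$. Fix $\beta_1\ge a_1$ such that $M\ge a_1\nu_0-\varrho_1^2$.

For large $m$ we have $\varrho\le\varrho_1$ and $\beta/\varrho\ge\beta_1/\varrho_1$. By concavity, $p(\varrho u)/\varrho$ is nonincreasing in $\varrho$. Hence $\overline G_{\beta_1,\varrho_1}/\varrho_1\le\overline G_{\beta,\varrho}/\varrho$. By (15), every minimizer of (3) satisfies

$$\overline G_{\beta_1,\varrho_1}(\widehat x)\le a_1(\nu_0+\varrho_1).$$

Proposition 3.2 with $\epsilon=\varrho_1^2$, combined with (13), gives $c'$ within $\varrho_1^2$ of $\langle\widehat x,x^\star\rangle$ such that

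$$\frac{a_1\gamma c_1}8(1-c')\big(\sqrt{1-c'}-C_0\varrho_1\big)\le a_1\varrho_1+2\varrho_1^2.$$

Thus $(1-c')^{3/2}=O(\varrho_1)$, with a constant independent of $\beta_1$. Since $\varrho_1$ was arbitrary, the claim follows. $\Box$

**Remark 5.1.** Let $\lambda$ be fixed and let $p$ be SCAD or MCP. By Theorem 5.2, for any sequence $\rho=o(\sqrt{m/\Lambda})$ the minimizers of (2) and (3) stay a positive distance apart w.h.p. Theorem 4.1 gives equivalence for $\rho$ of order $\sqrt m$. We have not closed this gap of a factor $\sqrt\Lambda$.

## 6 Conclusion

Under Assumption 2.1 and for $\lambda$ proportional to $\log(n/m)$, the exact penalty threshold of [6] can be lowered to order $\sqrt{m/\lambda}$ and no further. On this scale the control problem (7) describes every surrogate in the family. For fixed $\lambda$ and $\rho$, the SCAD and MCP surrogates are consistent, whereas the zero-norm model, and hence every equivalent surrogate, is not. This agrees in direction with the experiments of [6], although those concern stationary points at moderate $n/m$. The sharp constant for exact equivalence, the order of $\rho^*$ for fixed $\lambda$, and correlated measurements remain open.
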